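# The Exponential Factor in Oracle Inequalities for High-Dimensional Cox Regression: A Sharp Threshold and the Limiting Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso oracle inequality of Kong and Nan for Cox regression contains the factor $e^{4L}$, where $L$ bounds the $\ell_1$ norm of the coefficients. We determine how much of it is needed. We assume a correctly specified model, $n$ iid observations, and $m$ covariates bounded by one, where $n^{1+\kappa}\le m\le \exp(n^{1-\kappa})$ for a fixed $\kappa\in(0,1)$. The minimax excess partial likelihood risk, over all covariate and censoring distributions, tends to zero if and only if $L\le\{1/2+o(1)\}\log(n/\log m)$. If $\log(n/\log m)/(2L)\to\rho\in(0,1)$, it converges to $\log\Gamma(\rho)-\gamma(1-\rho)$, where $\gamma$ is Euler's constant. A constrained lasso that does not use $L$ attains this limit. Below the threshold we find the minimax rate up to logarithms. Under quadratic margin and compatibility conditions, the factor $e^{4L}$ in the oracle bound at the true coefficient can be replaced, up to logarithms, by $e^L$ and by no smaller power. The lower bounds cover every estimator of a time-constant risk score, linear or not.

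*AMS subject classifications:* 62N02, 62C20.

*Keywords:* Cox regression, lasso, minimax lower bound, oracle inequality, persistence.

## 1. Introduction

The lasso can predict well even when the $\ell_1$ norm of the coefficients grows with the sample size, a property that Greenshtein and Ritov (2004) called persistence. For Lipschitz losses, as in van de Geer (2008), and bounded covariates, the norm may be as large as $o(\sqrt{n/\log m})$. Rigollet (2012) obtained this range for generalized linear models with fixed design. For the Cox lasso of Tibshirani (1997), Kong and Nan (2012) gave an oracle inequality whose constant is exponential in the norm. Huang et al. (2013) bounded the estimation error and an in-sample divergence without such a factor, in terms of compatibility factors of the sample Hessian, for sparsity up to order $\sqrt{n/\log m}$. Kong et al. (2018) replaced the $\ell_1$ bound by a constant bound on the linear predictor. Xiao et al. (2020) treated group penalties, and Underwood et al. (2025) gave a minimax lower bound for nonparametric relative risk estimation. To our knowledge, none of this work decides whether the exponential factor is necessary.

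Let $T$ be a survival time, $T_c$ a censoring time and $X\in[-1,1]^m$ a covariate vector. The data are $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge T_c$ and $\Delta=1(T\le T_c)$. Write $P$ for their law and $P_n$ for the empirical measure. Put
$$f_\theta(x)=\theta^\top x,\qquad \Theta_L=\{\theta:\|\theta\|_1\le L\}.$$
In the model of Cox (1972) the hazard is $\lambda_0(t)e^{f_0(X)}$, where $f_0=f_{\theta_0}$ and $\theta_0\in\Theta_L$. For a bounded score $f$, the expected loss and excess risk of Kong and Nan are
$$l(f)=P[\Delta\{\log\mu(Y;f)-f(X)\}],\qquad \mathcal E(f)=l(f)-l(f_0),$$
where $\mu(t;f)=P[1(Y\ge t)e^{f(X)}]$. Replacing $P$ by $P_n$ gives $\mu_n$ and the negative log partial likelihood $l_n$. We write $l_n(\theta)$ for $l_n(f_\theta)$, and similarly for $l$, $\mu$ and $\mu_n$. Set
$$\varepsilon=\frac{\log(2m)}{n},\qquad \nu=\log\frac1\varepsilon,\qquad U=e^L .$$

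With margin constant $C_0$ and compatibility constant $D$, the bound in Theorem 3.1 of Kong and Nan (2012), evaluated at $\theta_0$, is at least of order
$$U^4\pi^{-2}\,C_0D\,\varepsilon. \tag{1.1}$$
Here $\pi$ is the probability of being at risk when the study ends. Even with $C_0D$ and $\pi$ fixed, (1.1) is small only if $L<\nu/4$.

We study the minimax risk
$$\mathcal R(L)=\inf_{\hat f}\sup_P E\,\mathcal E(\hat f).$$
The supremum is over Cox models with $\theta_0\in\Theta_L$. The infimum is over all estimators whose values are bounded functions of $x$. Define
$$\Phi(\rho)=\log\Gamma(\rho)-\gamma(1-\rho),\qquad 0<\rho\le1,$$
with $\Phi(\rho)=0$ for $\rho>1$ and $\Phi(0)=\infty$. By strict convexity of $\log\Gamma$, $\Phi$ is positive on $(0,1)$. For $n^{1+\kappa}\le m\le\exp(n^{1-\kappa})$ we prove three results.

1. If $\nu/(2L)\to\rho$, then $\mathcal R(L)\to\Phi(\rho)$. Uniform persistence therefore ends at $L\sim\nu/2$, twice the range allowed by (1.1).
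2. For $1\le L\le\nu/2$, $\mathcal R(L)$ equals $\sqrt\varepsilon+U^2\varepsilon$ up to powers of $\log n$.
3. Up to powers of $\log n$, and at any fixed confidence level, $U^4\pi^{-2}$ in (1.1) can be replaced by $U$. No estimator achieves a smaller power of $U$.

The main example has binary covariates and a Gram matrix with eigenvalues at least $1/2$. It satisfies all the assumptions of Kong and Nan, and its sparsity exceeds the order allowed by Huang et al. by only a factor $\nu^3$. A fraction of about $\varepsilon$ of its population are long-term survivors who cannot be recognized without knowing the support of $\theta_0$. Every estimated score gives some of them high values, and they remain in the risk sets. Hence $\log\mu(t;\hat f)$ can fall by only about $\nu$ during follow-up, whereas the true score makes it fall by about $2L$.

McAllester and Stratos (2020) used rare points in a similar way to show that certified lower bounds on a Kullback–Leibler divergence cannot exceed order $\log n$. Our rare points must also obey the regression model and be hidden from every score. For logistic regression, Hazan, Koren and Levy (2014) found an exponential obstacle to fast rates, which Foster et al. (2018) removed by using nonlinear predictors. The obstacle here prevents consistency, and nonlinear scores do not remove it.

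Section 2 lists the assumptions. Section 3 gives the upper bounds, then the example, and then the three theorems. Kong and Nan bound their error terms at a fixed parameter value. Because the estimator is random we bound suprema, and we use none of their lemmas.

## 2. Assumptions

Assumptions 1–3 hold throughout. Assumption 4 is used only where stated.

**Assumption 1.** $\max_k|X_k|\le1$.

**Assumption 2.** The Cox model holds with $\theta_0\in\Theta_L$ and $L\ge1$. The times $T$ and $T_c$ are independent given $X$. The cumulative baseline hazard is a continuous increasing bijection of $[0,\infty)$.

**Assumption 3.** $n^{1+\kappa}\le m\le\exp(n^{1-\kappa})$ for a fixed $\kappa\in(0,1)$.

**Assumption 4.** There are $C_0,D>0$ such that, for all $\theta\in\Theta_L$ with $\|\theta-\theta_0\|_1\le1$,
$$\mathcal E(f_\theta)\ge\|f_\theta-f_0\|^2/C_0,\qquad \sum_{k:\theta_{0k}\ne0}|\theta_k-\theta_{0k}|\le\sqrt D\,\|f_\theta-f_0\|,$$
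where $\|\cdot\|$ is the $L_2(P)$ norm.

Assumption 4 follows from Assumptions B and C of Kong and Nan with $G(u)=u^2/C_0$ and $\eta\ge1$. For covariates with values $\pm1$, their penalty weights and their $K_m$ equal one, and their $U_m$ is our $U$. We need no lower bound on $\pi$.

The letters $c$ and $C$ denote positive constants that may depend on $\kappa$ and may change between lines. All statements are for sufficiently large $n$. By Assumption 3,
$$c\log n\le\nu\le\log n\le n\varepsilon.$$

Neither $l$ nor $l_n$ changes under an increasing transformation of time, so in the proofs we take $\lambda_0\equiv1$. Put
$$w=e^{f_0(X)},\qquad w_t=1(Y\ge t)w,\qquad g_\theta=f_\theta-f_0,\qquad \psi(y)=e^y-1-y.$$
Then $E[w_t\mid X]\le we^{-wt}$ and $\int_0^\infty Pw_t\,dt\le1$. We also use the elementary bounds
$$\psi(y)\ge\frac{y^2}{2+|y|}\ge\frac{y^2\wedge1}{3}. \tag{2.1}$$

## 3. Main results

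### 3.1. The lasso with a universal radius

We begin with a formula for the excess risk.

**Lemma 3.1.** *For bounded $f$ and $g=f-f_0$,*
$$\mathcal E(f)=\int_0^\infty\min_{\beta\in\mathbb R}P[w_t\psi(g-\beta)]\,dt\le2\|g\|_\infty .$$
*When $Pw_t>0$, the minimum is attained at $\beta_t=\log\{\mu(t;f)/\mu(t;f_0)\}$.*

*Proof.* The failure intensity is $w_t$, so
$$\mathcal E(f)=P[\Delta\{\beta_Y-g(X)\}]=\int P[w_t(\beta_t-g)]\,dt.$$
We have $P[w_te^{g-\beta_t}]=Pw_t$. Thus the integrand equals $P[w_t\psi(g-\beta_t)]$, and the convex function $\beta\mapsto P[w_t\psi(g-\beta)]$ is stationary at $\beta_t$. Finally, $|\beta_t|\le\|g\|_\infty$. ∎

The cost of shrinking the true score can now be bounded for every design and every censoring law. The calculation amounts to comparing an exponential law with a Weibull law, as in Kent and O'Quigley (1988).

**Corollary 3.1.** *For $0<\rho\le1$, $\mathcal E(\rho f_0)\le\Phi(\rho)$.*

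*Proof.* Take $\beta=(1-\rho)\log t+\log\Gamma(\rho)$ in Lemma 3.1, and substitute $z=wt$ given $X$. Since $\int_0^\infty e^{-z}\log z\,dz=-\gamma$,
$$\mathcal E(\rho f_0)\le\int_0^\infty e^{-z}\,\psi\{(\rho-1)\log z-\log\Gamma(\rho)\}\,dz=\Phi(\rho).\qquad∎$$

We reduce suprema to finite maxima by Maurey's sampling argument (Pisier, 1981). Let $\mathcal N(M,k)$ be the set of averages of $k$ vertices of $\Theta_M$, with repetitions allowed. It has at most $(2m)^k=e^{kn\varepsilon}$ elements.

**Lemma 3.2.** *For each $\theta\in\Theta_M$ there is a random $\tilde\theta\in\mathcal N(M,k)$, with expectation denoted by $\tilde E$, such that $\tilde E\tilde\theta=\theta$ and*
$$\tilde E\exp\{z(\tilde\theta-\theta)^\top x\}\le\exp\{z^2M^2/(2k)\},\qquad z\in\mathbb R,\ x\in[-1,1]^m.$$
*If $F$ is the logarithmic Laplace transform of a finite nonzero measure on $[-1,1]^m$, then*
$$F(\theta)\le\tilde EF(\tilde\theta)\le F(\theta)+M^2/(2k).$$

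*Proof.* Average $k$ independent random vertices with mean $\theta$, and apply Hoeffding's lemma. Both bounds for $F$ follow from Jensen's inequality. ∎

Define
$$L_*=\nu/2-4\log\nu,\qquad \check\theta\in\arg\min_{\theta\in\Theta_{L_*}}l_n(\theta).$$

**Lemma 3.3.** *Let $W(\theta)=\{l_n(\theta)-l_n(0)\}-\{l(\theta)-l(0)\}$. Then $E\sup_{\Theta_{L_*}}|W|\le C/\nu$.*

*Proof.* Take $k=\lceil\nu^3\rceil$. By Lemma 3.2 we may restrict $\theta$ to $\mathcal N=\mathcal N(L_*,k)$ at a cost of $1/\nu$. Following Kong and Nan, split $W$ into an iid term and a remainder:
$$Z_\theta=(P_n-P)\Big[\Delta\Big\{\log\frac{\mu(Y;\theta)}{\mu(Y;0)}-f_\theta(X)\Big\}\Big],$$
$$R_\theta=\frac1n\sum_{i=1}^n\Delta_i\Big\{\log\frac{\mu_n(Y_i;\theta)}{\mu(Y_i;\theta)}-\log\frac{\mu_n(Y_i;0)}{\mu(Y_i;0)}\Big\}.$$
Both expressions in braces are bounded in absolute value by $2L_*\le\nu$. Hoeffding's inequality gives $E\max_{\mathcal N}|Z_\theta|\le C\nu\sqrt{k\varepsilon}\le C/\nu$.

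Since $P\{\mu(Y;0)<\nu^{-2}\}\le\nu^{-2}$, the indices with $\mu(Y_i;0)<\nu^{-2}$ contribute at most $1/\nu$ to $E\max_{\mathcal N}|R_\theta|$. For any other index, condition on $Y_i=t$. The variables $1(Y_j\ge t)e^{f_\theta(X_j)}/\mu(t;\theta)$ lie between $0$ and $e^{2L_*}\nu^2=1/(\varepsilon\nu^6)$. Those with $j\ne i$ are independent with mean one, and the term $j=i$ adds at most $\nu^{-6}$ to the average. By the multiplicative Chernoff bound,
$$|\mu_n(t;\theta)/\mu(t;\theta)-1|\le2/\nu$$
except with probability $2\exp\{-(n-1)\varepsilon\nu^4/3\}$.

There are at most $e^{(k+2)n\varepsilon}$ pairs $(i,\theta)$ with $\theta\in\mathcal N\cup\{0\}$. So, with probability at least $1-1/n$, all the remaining summands are at most $C/\nu$ in absolute value. The exceptional event contributes at most $\nu/n$. ∎

**Corollary 3.2.** *For every $L\ge1$, $E\,\mathcal E(f_{\check\theta})\le\Phi(L_*/L)+C/\nu$.*

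*Proof.* Let $\rho=1\wedge(L_*/L)$. Then $\rho\theta_0\in\Theta_{L_*}$, so $\mathcal E(f_{\check\theta})\le\mathcal E(\rho f_0)+2\sup|W|$. ∎

### 3.2. The penalized estimator

Let $\mathcal B_M=\{\theta\in\Theta_L:\|\theta-\theta_0\|_1\le M\}$. We pass from $l_n$ to $\mathcal E$ through the empirical version of Lemma 3.1,
$$K_n(\theta)=\int_0^\infty\min_\beta P_n[w_t\psi(g_\theta-\beta)]\,dt.$$
Write $\bar N$ for the process counting observed failures. Its intensity is $nP_nw_t$. Put $Y_{(n)}=\max_iY_i$.

**Lemma 3.4.** *For $0<M\le2L$,*
$$E\sup_{\mathcal B_M}\{K_n(\theta)/2-l_n(\theta)+l_n(\theta_0)\}\le CM\sqrt{L\varepsilon}.$$

*Proof.* For $t\le Y_{(n)}$ let
$$d_t(\theta)=\log\frac{P_n[w_te^{g_\theta}]}{P_nw_t}-\frac{P_n[w_tg_\theta]}{P_nw_t},$$
and let $d_t=0$ afterwards. This process is predictable, and it lies in $[0,2M]$ when $\|\theta-\theta_0\|_1\le M$. With $B_n=n^{-1}\int d_t\,d\bar N(t)$,
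$$K_n=\int d_t\,P_nw_t\,dt,\qquad l_n(\theta)-l_n(\theta_0)=B_n(\theta)+(\theta-\theta_0)^\top\nabla l_n(\theta_0).$$

For predictable $H$ with values in $[0,1]$, the process
$$\exp\Big\{-\int H\,d\bar N+n\int(1-e^{-H})P_nw_t\,dt\Big\}$$
is a nonnegative local martingale, and $1-e^{-H}\ge H/2$. Taking $H=d_t/(2M)$ gives $E\exp\{n(K_n/2-B_n)/(2M)\}\le1$. The expected maximum of $K_n/2-B_n$ over $\theta_0+\mathcal N(M,k)$ is therefore at most $2Mk\varepsilon$. By Lemma 3.2,
$$E\sup_{\mathcal B_M}(K_n/2-B_n)\le2Mk\varepsilon+M^2/(2k).$$
Choose $k=\lceil\sqrt{L/\varepsilon}\,\rceil$.

Lemma 3.3(ii) of Huang et al. (2013), for covariates bounded by one and at most one failure per subject, states that $\Pr\{\|\nabla l_n(\theta_0)\|_\infty>2x\}\le2me^{-nx^2/2}$. So the linear term contributes at most $CM\sqrt\varepsilon$. ∎

**Lemma 3.5.** *There is an absolute constant $C_1$ such that*
$$E\sup_{\mathcal B_M}\{\mathcal E(f_\theta)-C_1K_n(\theta)\}\le\begin{cases}CM\sqrt{L\varepsilon},& M\le1,\\ C\nu^4(\sqrt\varepsilon+U^2\varepsilon),& M=2L\le\nu.\end{cases}$$

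*Proof.* Let $\hat\beta_t=\log\{P_n[w_te^{g_\theta}]/P_nw_t\}$ for $t\le Y_{(n)}$, and $\hat\beta_t=M$ afterwards. Then $|\hat\beta_t|\le M$, $\hat\beta_t$ attains the minimum in $K_n$, and
$$\mathcal E(f_\theta)\le\int P[w_t\psi(g_\theta-\hat\beta_t)]\,dt.$$
Write $\psi=\psi_1+\psi_2$, where $\psi_2(y)=e^2\psi(y-2)1(y>2)$. The function $\psi_1$ is nonnegative and $7$-Lipschitz, with $\psi_1(0)=0$. The function $\psi_2$ is convex and nondecreasing, and $\psi_2(y)\le e^y$.

*The Lipschitz part.* Apply symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the sub-Gaussian maximal inequality. They give
$$E\sup_{\theta\in\mathcal B_M,\,|\beta|\le M}\big|(P-P_n)[w_t\psi_1(g_\theta-\beta)]\big|\le CM\sqrt{\varepsilon Pw_t^2}.$$
Now $Pw_t^2\le P[w^2e^{-wt}]$ and $1/U\le w\le U$. The integral of $(Pw_t^2)^{1/2}$ over $[0,1/U]$ is at most $1$. Over $[2U,\infty)$ it is at most $2$, since there $w^2e^{-wt}\le U^{-2}e^{-t/U}$. Over $[1/U,2U]$ it is at most $\{\log(2U^2)\}^{1/2}$, by Cauchy–Schwarz and $\int tP[w^2e^{-wt}]\,dt=1$.

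Thus the $\psi_1$ part is at most $K_n(\theta)$ plus a variable, free of $\theta$, with mean at most $CM\sqrt{L\varepsilon}$. If $M\le1$, the $\psi_2$ part vanishes and we are done.

*The exponential part.* Let $M=2L\le\nu$. This part vanishes for $t>Y_{(n)}$. Take $k=\lceil9L^2\nu\rceil$. For $\theta'\in\mathcal N(L,k)$ and an integer $|j|\le2L+1$, the function
$$\zeta=e^jU^{-1}w_t\psi_2(g_{\theta'}-j)$$
takes values in $[0,1]$. Hence $Pe^{-\zeta}\le e^{-P\zeta/2}$, and $\Pr(P\zeta-2P_n\zeta>x)\le e^{-nx/2}$. There are at most $e^{(k+1)n\varepsilon}$ pairs $(\theta',j)$. So there is an event $\Omega_t$, of probability at most $n^{-5}$, such that for all pairs
$$P\zeta\le2P_n\zeta+2(k+6)\varepsilon+1_{\Omega_t}.$$

Put $\bar w_t=P_nw_t/P_n1(Y\ge t)$ for $t\le Y_{(n)}$, and $\bar w_t=0$ afterwards. For $t\le Y_{(n)}$ and $j=\lfloor\hat\beta_t\rfloor$, we have $Ue^{-j}\le eU^2\bar w_t$. Take $\tilde\theta\in\mathcal N(L,k)$ from Lemma 3.2 and let $\xi=f_{\tilde\theta}-f_\theta$. Convexity and monotonicity of $\psi_2$ give
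$$P[w_t\psi_2(g_\theta-\hat\beta_t)]\le2P_n[w_t\tilde E\psi_2(g_\theta-\hat\beta_t+1+\xi)]+eU^2\bar w_t\{2(k+6)\varepsilon+1_{\Omega_t}\}. \tag{3.1}$$

Here $\tilde Ee^{z\xi}\le e^{z^2/(18\nu)}$. For $y>1/2$ this yields $\tilde E\psi_2(y+1+\xi)\le e^{y+2}\le C\psi(y)$. For $y\le1/2$ it yields
$$\tilde E\psi_2(y+1+\xi)\le e^{3/2}\tilde Ee^{\xi+2\nu(\xi-1/2)}\le e^{3/2}\sqrt\varepsilon.$$
So the first term on the right of (3.1) integrates to at most $CK_n(\theta)+C\sqrt\varepsilon\int P_nw_t\,dt$. The last integral has mean at most one.

The second term is free of $\theta$. Each failure reduces the number at risk, so
$$E\int\bar w_t\,dt=E\int\frac{d\bar N(t)}{nP_n1(Y\ge t)}\le1+\log n.$$
Also $\bar w_t\le U$, $\Pr(Y_{(n)}\ge t)\le ne^{-t/U}$ and $U^2\le n$. By Cauchy–Schwarz,
$$E\int\bar w_t1_{\Omega_t}\,dt\le U\int(n^{-4}e^{-t/U})^{1/2}\,dt\le2/n.$$
Since $k\le C\nu^3$, the second term contributes at most $C\nu^4U^2\varepsilon$. ∎

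Consider the penalized estimator
$$\hat\theta\in\arg\min_{\theta\in\Theta_L}\{l_n(\theta)+\lambda\|\theta\|_1\}.$$

**Corollary 3.3.** *(a) If $L\le\nu/2$ and $\lambda\ge0$, then*
$$E\,\mathcal E(f_{\hat\theta})\le C\lambda L+C\nu^4(\sqrt\varepsilon+U^2\varepsilon).$$
*(b) Suppose Assumption 4 holds. Let $\alpha\in(0,1)$ and $\lambda=C_2\alpha^{-1}\sqrt{L\varepsilon}$, where $C_2$ is a sufficiently large constant. Then, for every $L\ge1$, with probability at least $1-\alpha$,*
$$\mathcal E(f_{\hat\theta})\le C_\alpha\nu^5\,U\,C_0D\,\varepsilon,$$
*where $C_\alpha$ depends only on $\alpha$ and $\kappa$.*

*Proof.* Put $c_1=1/(2C_1)$ and
$$V_M=\sup_{\mathcal B_M}\{c_1\mathcal E(f_\theta)-l_n(\theta)+l_n(\theta_0)\}\ge0.$$
By Lemmas 3.4 and 3.5, $EV_M$ satisfies the bounds displayed in Lemma 3.5. Part (a) follows because $l_n(\hat\theta)\le l_n(\theta_0)+\lambda L$.

For (b), let $M=8C_0D\lambda/c_1$, and suppose first that $M\le1$. By Markov's inequality, $V_M\le\lambda M/4$ with probability at least $1-\alpha$. On this event we use the convexity argument of van de Geer (2008). Let $\bar\theta$ be the point of the segment from $\theta_0$ to $\hat\theta$ at $\ell_1$ distance $M\wedge\|\hat\theta-\theta_0\|_1$ from $\theta_0$, and put $\bar{\mathcal E}=\mathcal E(f_{\bar\theta})$. The penalized criterion is no larger at $\bar\theta$ than at $\theta_0$. The triangle inequality and Assumption 4 then give
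$$c_1\bar{\mathcal E}+\lambda\|\bar\theta-\theta_0\|_1\le\frac{\lambda M}4+2\lambda\sqrt{C_0D\bar{\mathcal E}}\le\frac{\lambda M}2+\frac{c_1\bar{\mathcal E}}2.$$
So $\|\bar\theta-\theta_0\|_1\le M/2$, which forces $\bar\theta=\hat\theta$. Also $\bar{\mathcal E}\le\lambda M/c_1\le C_\alpha LC_0D\varepsilon$, and $L\le U$.

If $M>1$, then $\sqrt{\varepsilon/L}\le C_\alpha C_0D\varepsilon$. It is then enough to show that $\mathcal E(f_{\hat\theta})\le C_\alpha\nu^5U\sqrt{\varepsilon/L}$. For $L\le\nu/2$ this follows from (a) and Markov's inequality, because $\sqrt\varepsilon+U^2\varepsilon\le2U\sqrt\varepsilon$. For $L>\nu/2$, use $\mathcal E(f_{\hat\theta})\le4L$ and $L^{3/2}\le(\nu/2)^{3/2}e^{L-\nu/2}=(\nu/2)^{3/2}U\sqrt\varepsilon$. ∎

### 3.3. A Cox model with hidden long-term survivors

In this subsection $\nu/4\le L\le A\nu$ for a fixed $A$, on which constants may depend. Set
$$s=\lceil\nu^3/\sqrt\varepsilon\,\rceil,\qquad q=\varepsilon/\nu,\qquad \delta=\nu^{-2},\qquad \sigma^2=L^2/s.$$
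Fix $s$ disjoint blocks of $N=\lfloor m/s\rfloor$ coordinates. For each set $S$ containing one coordinate from every block, define a law $P_S$ as follows.

1. Draw $Z$ uniformly from $[-1,1]$. Given $Z$, draw $m$ independent signs with mean $Z$. Call their conditional law $Q^Z$ and their marginal law $Q$.
2. Independently, with probability $q$, declare the subject *exceptional* and reset its coordinates in $S$ to $-1$. The resulting vector is $X$. Let $Q_S$ be its law for an exceptional subject.
3. Given these variables, let $T$ be exponential with rate $e^h$, where $h=f_0(X)=(L/s)\sum_{k\in S}X_k$. Censor at $\tau=e^L$.

This is a correctly specified Cox model with $\|\theta_0\|_1=L$ and covariate law $(1-q)Q+qQ_S$. Exceptional subjects have $h=-L$. Moreover,
$$E|h-LZ|\le\sigma+2Lq\le n^{-c}. \tag{3.2}$$
In particular, the probability that $h$ lies in any interval is within $n^{-c}$ of the corresponding probability for $LZ$.

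Use the time scale $u=-\log t$. Let $\omega(v)=\exp(v-e^v)$, a Lipschitz probability density with mean $-\gamma$. For a score $f$, put
$$a(u)=\log\mu(e^{-u};f),\qquad p(u)=E\,\omega(h-u)\le1.$$
The function $a$ is continuous and nondecreasing on $[-L,\infty)$. Since $\mu(e^{-u};f_0)=e^up(u)$ there, Lemma 3.1 becomes
$$\mathcal E(f)=E\int_{-L}^\infty\omega(h-u)\,\psi\{f(X)-a(u)+\log p(u)-(h-u)\}\,du. \tag{3.3}$$

Divide $[-L,L]$ into $J=\lceil2L\rceil$ equal intervals, and let $H_j$ be the event that $h$ lies in the $j$th from the left. By (3.2), $P_S(H_j)\ge1/(2J)$. With $g=f-f_0$, let
$$e_j=\min_\beta E[1_{H_j\cup H_{j+1}}\psi(g-\beta)],\qquad 1\le j<J,$$
and let $\beta_j$ be the minimizer. When $u$ lies in the $j$th interval, $\omega(h-u)\ge c$ on $H_j\cup H_{j+1}$. Hence
$$\mathcal E(f)\ge c\sum_{j<J}e_j. \tag{3.4}$$

**Lemma 3.6.** *Under $P_S$, $\pi=P_S(Y\ge\tau)\ge c/L$ and $E[XX^\top]\succeq I/2$. Also $\|f_\theta-f_0\|^2\le CL^3\mathcal E(f_\theta)$ for all $\theta\in\Theta_L$. Thus Assumption 4 holds with $C_0=CL^3$ and $D=2s$.*

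*Proof.* We have $\pi\ge e^{-e}P_S(H_1)$. The Gram matrix of $Q$ is $\frac23I+\frac13\mathbf 1\mathbf 1^\top$, which gives the second claim.

For $g=g_\theta$, we have $|g-\beta_j|\le4L$. By (2.1), $E[1_{H_j\cup H_{j+1}}(g-\beta_j)^2]\le CLe_j$. Comparing two consecutive bounds on $H_{j+1}$ gives
$$(\beta_j-\beta_{j+1})^2\le CL^2(e_j+e_{j+1}).$$
Cauchy–Schwarz and (3.4) yield $\max_j(\beta_j-\beta_1)^2\le CL^3\mathcal E(f_\theta)$. It follows that $\operatorname{Var}(g)\le E(g-\beta_1)^2\le CL^3\mathcal E(f_\theta)$. Finally, $Q$ is centered, so $(Eg)^2=q^2(Q_Sg)^2\le q\|g\|^2$. ∎

So $P_S$ satisfies Assumptions A–E and Conditions I and II of Kong and Nan, with $\eta=2L$, $G(u)=u^2/C_0$ and $D(\mathscr K)=2|\mathscr K|$.

For a score $f$, let $b(f)$ be the largest $b$ such that $Q(f\ge b)\ge\delta$. Then $Q\{f>b(f)\}<\delta$. Call $f$ *blind to $S$* if
$$Q_S\{f\ge b(f)\}\ge\delta/2.$$
Such a score gives some exceptional subjects values near the top of its range. The next proof uses the second moment method of sparse detection (see Ingster, Tsybakov and Verzelen, 2010).

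**Lemma 3.7.** *Let $S$ be uniformly distributed, and draw the sample from $P_S$. Every estimator $\hat f$ is blind to $S$ with probability at least $1-n^{-c}$.*

*Proof.* Add two exceptional subjects, numbered $n+1$ and $n+2$, independent of each other and of the sample given $S$. Let $\mathcal G$ record $Z_i$, $T_i$ and the exceptional status of all $n+2$ subjects. Its law does not depend on $S$.

Let $\bar P$ be the joint law of $\mathcal G$ and the covariates, averaged over $S$. Let $P_*$ give $\mathcal G$ the same law and, given $\mathcal G$, draw each $X_i$ independently from $Q^{Z_i}$. We first show that
$$\|\bar P-P_*\|_{TV}\le n^{-c}. \tag{3.5}$$

Condition on $\mathcal G$. Given $S$, the $X_i$ are independent, with densities $r_{S,i}$ relative to $Q^{Z_i}$. Suppose $|S\cap S'|=j$. For an exceptional subject, direct calculation gives
$$Q^{Z_i}[r_{S,i}r_{S',i}]=\{2/(1-Z_i)\}^j.$$
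For any other subject, $r_{S,i}$ is a symmetric function of the $s$ coordinates in $S$, and the function does not depend on $S$. Let $v_i$ be its variance. The orthogonal decomposition of Hoeffding (1948) gives $v_i=\sum_{d\ge1}\binom sd z_d$ with $z_d\ge0$, and
$$Q^{Z_i}[r_{S,i}r_{S',i}]=1+\sum_{d\ge1}\binom jd z_d\le1+\frac js\,v_i.$$
For independent $S$ and $S'$, the overlap is binomial with parameters $s$ and $1/N$. So the conditional $\chi^2$ divergence satisfies
$$1+\chi^2\le\exp\Big(\frac sN\,e^{\Sigma_1+\Sigma_2}\Big), \tag{3.6}$$
where
$$\Sigma_1=\sum_{i\text{ exceptional}}\log\frac2{1-Z_i},\qquad \Sigma_2=\frac1s\sum_{i\text{ not exceptional}}v_i.$$

The summands of $\Sigma_1$ are standard exponential, so $Ee^{\Sigma_1/2}=4(1+q)^n\le4(2m)^{1/\nu}$. Hence $\Sigma_1\le(\kappa/4)\log m$ except with probability $n^{-c}$.

To bound $v_i$, put $t_i=T_ie^{LZ_i}$ and $\eta=f_0(x)-LZ_i$. Under $Q^{Z_i}$, $\eta$ is centered and $Ee^{z\eta}\le e^{z^2\sigma^2/2}$. The density $r_{S,i}$ is proportional to $\exp\{\eta-t_i(e^\eta-1)\}$. This function is at most $e^{(1-t_i)\eta}$, and by Jensen's inequality its mean is at least $e^{-t_i\sigma^2}$. Therefore
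$$1+v_i\le\exp\{2\sigma^2(1+t_i^2)\}.$$
Before conditioning on $T_i$, the variable $t_i$ is a standard exponential variable times $e^{-\eta}$. It exceeds $2e\log n$ with probability at most $n^{-2}+e^{-1/(2\sigma^2)}$. Since $\sigma^2\le n^{-c}$, it follows that, except with probability $n^{-c}$,
$$\Sigma_2\le CnL^2(\log n)^2/s^2\le C\nu^{-2}\log m.$$
Finally, $s/N\le2s^2/m\le C\nu^6m^{-\kappa/2}$. Outside the excluded events, the exponent in (3.6) is at most $m^{-\kappa/4+o(1)}$. This proves (3.5).

Let $B=\{x:\hat f(x)\ge b(\hat f)\}$, which depends only on the first $n$ subjects. Consider the product
$$\{1_B(X_{n+1})-Q(B)\}\{1_B(X_{n+2})-Q(B)\}.$$
Its mean is zero under $P_*$ and equals $E\{Q_S(B)-Q(B)\}^2$ under $\bar P$. By (3.5), the latter is at most $2n^{-c}$. Since $Q(B)\ge\delta=\nu^{-2}$, Markov's inequality completes the proof. ∎

The next two lemmas bound the excess risk of a blind score. They do not involve the sample.

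**Lemma 3.8.** *If $f$ is blind to $S$, then under $P_S$, $\mathcal E(f)\ge c\nu^{-3}(1\wedge U^2\varepsilon)$.*

*Proof.* By (3.4) we may assume that $\sum e_j\le c'J^{-2}$, for a constant $c'$ as small as we wish. Applying (2.1) on each $H_{j+1}$ gives
$$\sum_j\{(\beta_j-\beta_{j+1})^2\wedge1\}\le CJ\sum_je_j<1/J.$$
Hence $|\beta_{J-1}-\beta_1|\le1$. Also
$$P_S(H_J,\ |g-\beta_{J-1}|>1)\le3e_{J-1}\le1/(4J).$$
Since $h\ge L-1$ on $H_J$, we obtain $Q(f\ge\beta_1+L-3)\ge1/(4J)-q\ge\delta$. Thus $b(f)\ge\beta_1+L-3$.

The exceptional subjects with $f\ge b(f)$ have mass at least $q\delta/2$. They belong to $H_1$ and have $g-\beta_1\ge2L-3$. So $e_1\ge q\delta\,\psi(2L-3)/2\ge c\nu^{-3}U^2\varepsilon$. ∎

**Lemma 3.9.** *Suppose $\nu/(2L)\to\rho\in(0,1)$. Then $\mathcal E(f)\ge\Phi(\rho)-o(1)$ under $P_S$, uniformly over $S$ and over scores $f$ that are blind to $S$.*

*Proof.* We may assume $\mathcal E(f)\le\Phi(\rho)$. Put $b=b(f)$, $u_0=L-L^{2/3}$ and $\mathcal I=[-u_0,u_0]$.

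*Step 1: the increase of $a$ on $\mathcal I$.* An exceptional subject survives to $\tau$ with probability $1/e$, independently of its covariates. By blindness,
$$a(-L)\ge b+\log\{q\delta/(2e)\}=b-\nu-O(\log\nu).$$

Suppose that $a(u_0)>b+L^{2/3}$. The event $\{h\ge u_0,\ f\le b\}$ has probability at least $L^{-1/3}/2-n^{-c}-\delta-q\ge L^{-1/3}/4$. On this event, for $u\in[h,h+1]$, the argument of $\psi$ in (3.3) is at most $1-L^{2/3}$. Since $\psi(y)\ge-y-1$, this gives $\mathcal E(f)\ge cL^{1/3}$, a contradiction for large $n$. Hence
$$a(u_0)-a(-u_0)\le\nu+o(\nu)=2L\{\rho+o(1)\}. \tag{3.7}$$

*Step 2: a lower bound for each subject.* Fix $R>0$. On $[-R,R]$ define $r(v)=e^{(\rho-1)v}/\Gamma_R$, where $\Gamma_R$ is chosen so that
$$\int_{-R}^R\omega\,(r-1)=0. \tag{3.8}$$
Then $\Gamma_R\to\Gamma(\rho)$ as $R\to\infty$. Let $F(v)=\int_{-R}^v\omega\,(r-1)$ on $[-R,R]$, and $F=0$ elsewhere. The function $F$ is Lipschitz, and it is nonnegative because $r$ decreases. Put
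$$d_R=\int F=-\int_{-R}^Rv\,\omega(v)\{r(v)-1\}\,dv.$$

Consider a subject with $[h-R,h+R]\subset\mathcal I$. In (3.3), keep only $v=h-u\in[-R,R]$, and apply the tangent inequality
$$\psi(y)\ge(r-1)y-r\log r+r-1$$
with $r=r(v)$. By (3.8), the value $f(X)$ cancels. By (3.2), $\log p=-\log(2L)+o(1)$ uniformly on $\mathcal I$, so the term $\log p$ contributes $o(1)$. After integration by parts, the inner integral in (3.3) is at least
$$d_R-\int_{-R}^R\omega\,r\log r-\int_{\mathcal I}F(h-u)\,da(u)-o(1).$$

*Step 3: averaging.* The subjects in Step 2 have probability $1-o(1)$, and the others contribute a nonnegative amount to (3.3). By (3.2), $EF(h-u)\le\{d_R+o(1)\}/(2L)$ uniformly in $u$. With (3.7), this gives
$$\mathcal E(f)\ge(1-\rho)d_R-\int_{-R}^R\omega\,r\log r-o(1).$$
Substituting $\log r=(\rho-1)v-\log\Gamma_R$ and using (3.8), the right side equals
$$(1-\rho)\int_{-R}^Rv\,\omega(v)\,dv+\log\Gamma_R\int_{-R}^R\omega(v)\,dv-o(1).$$
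Let $n\to\infty$ and then $R\to\infty$. The limit is $\Phi(\rho)$. ∎

### 3.4. Minimax risk and the optimal exponential factor

We can now state the main theorem.

**Theorem 3.1.** *Under Assumptions 1–3, if $\nu/(2L)\to\rho\in[0,\infty]$, then*
$$\mathcal R(L)\to\Phi(\rho).$$
*For $\rho>0$, the maximum risk of $f_{\check\theta}$ has the same limit. In particular, $\mathcal R(L)\to0$ if and only if $\limsup 2L/\nu\le1$.*

*Proof.* Since $L_*\sim\nu/2$, Corollary 3.2 gives the upper bound. For $\rho\in(0,1)$, Lemmas 3.7 and 3.9 show that the risk of any estimator, averaged over $S$, is at least $\Phi(\rho)-o(1)$. For $\rho\ge1$ the lower bound is trivial. The case $\rho=0$ follows because $\mathcal R$ is nondecreasing in $L$ and $\Phi(\rho)\to\infty$ as $\rho\downarrow0$. The last assertion follows by passing to subsequences. ∎

For example, when $L\sim\nu$ the minimax excess risk tends to $\Phi(1/2)\approx0.284$. For a Lipschitz loss with the same $L$, $m$ and $n$, it tends to zero polynomially in $n$.

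**Theorem 3.2.** *Under Assumptions 1–3, for $1\le L\le\nu/2$,*
$$c\nu^{-3}\big(\sqrt\varepsilon+e^{2L}\varepsilon\big)\le\mathcal R(L)\le C\nu^4\big(\sqrt\varepsilon+e^{2L}\varepsilon\big).$$

*Proof.* The upper bound is Corollary 3.3(a) with $\lambda=0$. For $L\ge\nu/4$ we have $U^2\varepsilon\ge\sqrt\varepsilon$, and the lower bound follows from Lemmas 3.7 and 3.8. For smaller $L$ it is enough to show that $\mathcal R(1)\ge c\sqrt\varepsilon$. We use the usual packing argument for $\ell_1$ balls (Raskutti, Wainwright and Yu, 2011).

Let $X$ be uniform on $\{-1,1\}^m$, and censor at time $1$. Take $k=\lceil C_3/\sqrt\varepsilon\,\rceil$ blocks of $N'=\lfloor m/k\rfloor\ge m^{1/3}$ coordinates. A greedy choice gives at least $(N'/4)^{k/2}$ sets $S$, each with one coordinate per block, any two of which differ in at least $k/2$ blocks. Use the true scores $f_S=k^{-1}\sum_{j\in S}X_j$. Distinct ones satisfy $1/k\le\|f_S-f_{S'}\|^2\le2/k$.

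The Kullback–Leibler divergence between two sample laws is at most
$$nE\psi(f_{S'}-f_S)\le Cn/k\le Ck\log(2m)/C_3^2.$$
For large $C_3$, Fano's inequality shows that every rule for selecting $S$ has average error probability at least $1/2$. On the other hand, $E[w_t\mid X]\ge c$ for $t\le1$. Writing $\mathcal E_S$ for the excess risk under $f_S$, Lemma 3.1 and (2.1) give, for every $f$,
$$\mathcal E_S(f)+\mathcal E_{S'}(f)\ge c\min_\beta E[(f_S-f_{S'}-\beta)^2\wedge1]\ge c/k.$$
The last step holds because $f_S-f_{S'}$ is centered and bounded by $2$. Apply Fano's bound to the rule that minimizes $\mathcal E_S(\hat f)$ over $S$. ∎

**Theorem 3.3.** *(a) Under Assumptions 1–4, the lasso of Corollary 3.3(b) satisfies, with probability at least $1-\alpha$,*
$$\mathcal E(f_{\hat\theta})\le C_\alpha\nu^5\,U\,C_0D\,\varepsilon.$$
*(b) Suppose Assumption 3 holds and $L=\nu/2$. For every estimator $\hat f$ there is a law satisfying Assumptions 1, 2 and 4, with $\pi\ge c/\nu$, $C_0=CL^3$ and $D=2\lceil\nu^3/\sqrt\varepsilon\,\rceil$, under which, with probability at least $1-n^{-c}$,*
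$$\mathcal E(\hat f)\ge c\nu^{-9}\,U\,C_0D\,\varepsilon.$$
*Consequently, the factor $U^4\pi^{-2}$ in (1.1) cannot be replaced by $U^a\{(\log n)/\pi\}^{a'}$ for any fixed $a<1$ and $a'\ge0$.*

*Proof.* Part (a) is Corollary 3.3(b). For (b), Lemma 3.7 provides a set $S$ such that, under $P_S$, the estimator is blind to $S$ with probability at least $1-n^{-c}$. Lemma 3.6 gives the stated constants. Since $U^2\varepsilon=1$, Lemma 3.8 gives $\mathcal E(\hat f)\ge c\nu^{-3}$, while $UC_0D\varepsilon\le C\nu^6$. The final assertion holds because $U\ge n^c$ and $1/\pi\le C\log n$. ∎

We have not optimized the logarithmic factors. Unlike the inequality of Kong and Nan, Theorem 3.3(a) compares only with the true coefficient, and its constant is polynomial in $1/\alpha$. The lower bounds concern scores that are constant in time, as the Cox model requires.
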